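# The Minimum Sample Size for Testing Fit in High-Dimensional Exploratory Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of exact and close fit are used in exploratory factor analysis to decide whether $k$ factors account for the covariance of $p$ variables. Their sample size is usually planned with a noncentral chi-square approximation, which predicts that order $p/\delta$ observations detect a population discrepancy $\delta$. We determine the true worst-case requirement, up to constant factors, for all $p$, $k\le p/2$ and $\delta$, with no condition on the loadings or unique variances. The likelihood ratio test with the best possible critical value needs order $p+pk/\delta$ observations. Among all tests, the *necessary and sufficient* sample size has order $p+pk/(\delta\log^2k)$ for close fit and $p+pk/(\delta\log^4k)$ for exact fit. Thus, as $k$ grows, no test achieves the classical prediction, the likelihood ratio test is suboptimal, and close fit is strictly harder to test than exact fit. One confidence set, built from a sample covariance matrix with complex weights, attains both optimal rates for all $k$ at once.

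## 1 Introduction

Exploratory factor analysis describes the covariance of $p$ observed variables through $k$ latent factors, and an analysis usually starts by asking whether a given $k$ is adequate. The classical tool is the likelihood ratio test of exact fit (Bartlett, 1950). The same statistic is used to test close fit, as measured by the root mean square error of approximation, or RMSEA (Browne and Cudeck, 1992). In either case, accepting the model is informative only if the sample is large enough for a poor model to have been rejected.

Guidance on the sample size $N$ is mainly of two kinds. One consists of rules drawn from simulations (MacCallum et al., 1999; Mundfrom et al., 2005). The other consists of power calculations with a noncentral chi-square law (Steiger et al., 1985; MacCallum et al., 1996). That law is derived for fixed $p$ near a regular point of the model, and chi-square theory is known to fail at singular points (Hayashi et al., 2007; Drton, 2009).

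He, Wang and Xu (2021) studied the problem with $p$ growing. For the model with no factors, and for a fully specified covariance matrix, they proved that the null chi-square approximation holds exactly when $p=o(N^{1/2})$, or $p=o(N^{2/3})$ after Bartlett's correction. They interpreted these conditions as sample size requirements. They left open the power of the test, the case of estimated loadings with diverging $k$, and the search for more efficient methods. Their conditions describe the accuracy of a particular critical value. How many observations are needed when the critical value, or the test itself, may be chosen freely?

This paper answers that question. For $2\le k\le p/2$, the sample size needed to detect every covariance matrix with discrepancy at least $\delta$ has the following order.

| Procedure | Necessary and sufficient sample size |
|---|---|
| Likelihood ratio test, best critical value | $p+pk/\delta$ |
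| Best test of close fit | $p+pk/(\delta\log^2k)$ |
| Best test of exact fit | $p+pk/(\delta\log^4k)$ |

The results are nonasymptotic. They allow weak factors, arbitrarily strong factors, unidentified parameters and Heywood cases.

The closest earlier results concern simpler null hypotheses. Cai and Ma (2013) obtained the rate $p/\delta$ for testing a specified covariance matrix in squared Frobenius distance, and Onatski et al. (2013) studied the detection of one weak spike. Carpentier and Verzelen (2019) found a logarithmic gain in testing whether a normal mean vector is $k$-sparse. We use the method of polynomial approximation and moment matching developed by Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2019). Moment methods have been applied to covariance spectra by Kong and Valiant (2017), and to quantum spectra by Pelecanos et al. (2026), Fanizza et al. (2026) and Bakshi et al. (2026). Those spectral problems are rotation invariant. The factor model is not, because it has $p$ unknown unique variances, which need not be estimable. Our main technical step is to estimate spectral moments uniformly over all their possible values.

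Section 2.1 formulates the problem, Section 2.2 states the results, and Section 3 discusses their scope. All proofs are in the appendix.

## 2 Sample Size Requirements under High Dimensions

### 2.1 Tests of fit for exploratory factor analysis

Let $X_1,\dots,X_N$ be independent $\mathcal N(\mu,\Sigma)$ vectors in $\mathbb R^p$, where $p\ge3$ and both $\mu$ and $\Sigma\succ0$ are unknown. Put $n=N-1$. Orthonormal contrasts give independent $\mathcal N(0,\Sigma)$ vectors $Y_1,\dots,Y_n$, and the sample covariance matrix is $S=n^{-1}\sum_iY_iY_i^\top$.

The $k$-factor model $\mathcal M_k$ consists of the positive definite matrices $\Lambda\Lambda^\top+\Psi$, where $\Lambda$ is $p\times k$ and $\Psi$ is diagonal and nonnegative. The maximum likelihood discrepancy is
$$
F_k(\Sigma)=\inf_{\Omega\in\mathcal M_k}D(\Sigma,\Omega),\qquad D(\Sigma,\Omega)=\operatorname{tr}(\Omega^{-1}\Sigma)-\log|\Omega^{-1}\Sigma|-p .
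$$
It vanishes exactly on $\mathcal M_k$. The likelihood ratio statistic is $T_k=nF_k(S)$, defined for $N>p$. The population RMSEA is $\{F_k(\Sigma)/f_k\}^{1/2}$, where $f_k=\{(p-k)^2-p-k\}/2$.

Write $\phi(\lambda)=\lambda-1-\log\lambda$. For diagonal $\Psi\succ0$, let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Psi^{-1}\Sigma$. The classical profile formula (Jöreskog, 1967) is
$$
F_k(\Sigma,\Psi):=\min_\Lambda D(\Sigma,\Lambda\Lambda^\top+\Psi)=\sum_{l\notin\mathcal A}\phi(\lambda_l),\qquad \mathcal A=\{l\le k:\lambda_l>1\}. \tag{1}
$$
By continuity, $F_k(\Sigma)=\inf_{\Psi\succ0}F_k(\Sigma,\Psi)$.

For $\delta>0$ and $\rho\in[0,1)$, we consider
$$
H_0:F_k(\Sigma)\le\rho\delta\quad\text{versus}\quad H_A:F_k(\Sigma)\ge\delta .
$$
Exact fit corresponds to $\rho=0$ and close fit to $\rho>0$. For example, RMSEA $\le0.05$ against RMSEA $\ge0.08$ has $\rho=25/64$. Fix $\alpha\in(0,1/2)$. A test is called *reliable* if its probability of error is at most $\alpha$ at every point of $H_0$ and of $H_A$.

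The usual planning method treats $T_k$ as chi-square with $f_k$ degrees of freedom and noncentrality $nF_k(\Sigma)$. For exact fit with $k$ fixed, $p\to\infty$ and $N\delta/p\to\Delta$, it predicts the power
$$
\Phi(\Delta-z_\alpha), \tag{2}
$$
where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.2 Main results

For $a\ge0$, define
$$
N_a=p+\frac{p(k+1)}{\delta\log^a(k+2)} .
$$
We first give the sample size requirement when any test may be used.

**Theorem 1.** *Let $a=4$ if $\rho=0$, and $a=2$ if $0<\rho<1$. There are constants $c_*,C_*>0$, depending only on $(\alpha,\rho)$, such that for all $p\ge3$, $0\le k\le p/2$ and $\delta>0$:*

*(i) if $N\ge C_*N_a$, a reliable test exists;*

*(ii) if $N\le c_*N_a$, no test is reliable.*

The exponents can be explained as follows. Factors weaker than $(p/N)^{1/2}$ cannot be located individually, and the data reveal only about $L\asymp\log k$ moments of their strengths. Under exact fit the strengths are nonnegative. Zero is then an endpoint of their range, where polynomials of degree $L$ have resolution $L^{-2}$. Close fit permits small negative eigenvalues, so zero becomes an interior point, where the resolution is $L^{-1}$. The discrepancy is quadratic in the strengths, which gives $L^{-4}$ and $L^{-2}$.

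We next construct the optimal tests. Let $z_1,\dots,z_n$ be the complex roots of $\sum_{m=0}^n(-z)^m/m!$, and set
$$
w_i=1/z_i,\qquad \tilde S=\sum_{i=1}^nw_iY_iY_i^\top .
$$
Lemma 1 shows that $|w_i|\le4/n$, and that substituting $\tilde S$ for $\Sigma$ in any polynomial of degree at most $n$ gives an unbiased estimator.

Given constants $A\ge1$ and $\epsilon>0$, put $\eta=A(p/n)^{1/2}$ and $\kappa=\eta/\epsilon^2$. Define
$$
\zeta(\lambda)=\frac{\kappa\lambda-\mathrm i(\lambda-1)}{\kappa\lambda+\mathrm i(\lambda-1)},\qquad \theta(\lambda)=2\arctan\frac{\lambda-1}{\kappa\lambda},
$$
so that $\zeta=e^{-\mathrm i\theta}$ for $\lambda>0$. With $\lambda_l$ as in (1), let
$$
m_j(\Sigma,\Psi)=\operatorname{tr}\{\zeta(\Psi^{-1}\Sigma)^j\},\qquad v(\Sigma,\Psi)=1+\sum_l\sin^2\{\theta(\lambda_l)/2\}.
$$
Let $\mathcal C$ be the set of matrices $\Sigma'\succ0$ such that
$$
(1-\eta)\Sigma'\preceq S\preceq(1+\eta)\Sigma',\qquad |m_j(\tilde S,\Psi)-m_j(\Sigma',\Psi)|\le A^j\,v(\Sigma',\Psi)^{3/4} \tag{3}
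$$
for all $j\ge1$ and all diagonal $\Psi\succ0$. If some $m_j(\tilde S,\Psi)$ is undefined, $\mathcal C$ is taken to be empty.

**Theorem 2.** *There are absolute constants $\epsilon_0,C>0$ and constants $A=A(\alpha)$, $K=K(\alpha,\epsilon)$ such that the following hold when $\epsilon\le\epsilon_0$ and $n\ge A^2p/\epsilon^6$.*

*(i) The set $\mathcal C$ contains the true covariance matrix with probability at least $1-\alpha$.*

*(ii) If $\Sigma,\Sigma'\in\mathcal C$, $0\le k<p$ and $F_k(\Sigma')=0$, then*
$$F_k(\Sigma)\le K\frac{p(k+1)}{n\log^4(k+2)}.$$

*(iii) If $\Sigma,\Sigma'\in\mathcal C$ and $0\le k<p$, then*
$$F_k(\Sigma)\le(1+C\epsilon)F_k(\Sigma')+K\frac{p(k+1)}{n\log^2(k+2)}.$$

The optimal test rejects when $\mathcal C$ contains no matrix satisfying $H_0$.

**Remark 1.** Since $\mathcal C$ does not depend on $k$, it also selects the number of factors. Let $\hat k$ be the least $k$ for which $\mathcal C$ meets $\mathcal M_k$. With probability at least $1-\alpha$, $\hat k$ does not exceed the true number of factors, and $F_{\hat k}(\Sigma)$ obeys the bound in (ii). Likewise, the ranges of $F_k$ over $\mathcal C$ give simultaneous finite-sample confidence intervals for all the RMSEA values.

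We now turn to the likelihood ratio test. We allow any rejection region $\{T_k>t\}$ with nonrandom $t$. This covers the chi-square test, Bartlett-type corrections, normal approximations and cutoffs for the sample RMSEA.

**Theorem 3.** *There are constants $c_*,C_*>0$, depending only on $(\alpha,\rho)$, such that for all $p\ge3$, $0\le k\le p/2$ and $\delta>0$:*

*(i) if $N\ge C_*N_0$, the test $\{T_k>t\}$ is reliable for some $t$;*

*(ii) if $p<N\le c_*N_0$, it is reliable for no $t$.*

*Moreover, the following holds for fixed $k\ge1$.*

*(iii) Suppose $p\to\infty$, $p/N\to0$ and $N\delta/p\to\Delta\in(0,\infty)$. For any critical values $t$ that give level $\alpha$ on $\mathcal M_k$,*
$$
\limsup\ \inf_{F_k(\Sigma)\ge\delta}\Pr(T_k>t)\le\Phi(\Delta-k-z_\alpha).
$$

Theorems 1 and 3 show that the likelihood ratio test is rate optimal uniformly in $\delta$ if and only if $k$ is bounded. Part (iii) shows that the prediction (2) is too optimistic even for small $k$.

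**Example 1.** At level $0.05$ and power $0.8$, formula (2) prescribes $N\approx2.49\,p/\delta$. In the regime of part (iii), the likelihood ratio test needs at least about $(k+2.49)\,p/\delta$ observations to guarantee that power. This is three times the prescribed size for five factors, and five times for ten.

## 3 Discussions

The requirements $N\gg p^2$ and $N\gg p^{3/2}$ of He et al. (2021) come from the chi-square reference distribution and can be avoided by recalibration. The requirement in Theorem 1 applies to every procedure, including the bootstrap. Up to logarithms, it is governed by the number of loadings $pk$.

Our guarantees are worst-case. The difficult cases involve weak factors, and fewer observations may suffice if all $k$ factors are known to be strong. The main term of the lower bound is not caused by ill-conditioning. For $k\le p/10$, its proof works with $r=0$ in Section A.1, and then uses only matrices with eigenvalues in $[1/2,3/2]$.

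Several questions remain. We assume normality, and our lower bounds cover $k\le p/2$. The constants are not optimized, and we do not prove that the bound in Theorem 3(iii) is attained. The set $\mathcal C$ shows what is statistically possible, but we give no efficient algorithm for it, and its logarithmic gain matters only for large $k$.

# Appendix

## A Proofs

Sections A.1–A.3 prove the three theorems, using lemmas proved in Section A.4. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The constants $c,C$ are absolute, and $K$ depends only on $(\alpha,\epsilon)$. All three may change from line to line.

The following notation refers to the setting of Theorem 2, where $\kappa\le\epsilon\le\epsilon_0$. Let $G=\Sigma^{-1/2}(Y_1,\dots,Y_n)$, a standard Gaussian matrix, and put
$$
W=GG^\top/n-I,\qquad \tilde W=G\operatorname{diag}(w)G^\top-I,\qquad \Xi=\max(\|W\|,\|\tilde W\|)/\eta .
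$$
By Lemma 1, the weights sum to one and have modulus at most $4/n$. Apply Bernstein's inequality to the real and imaginary parts on a $1/4$-net of the sphere. This gives $\Pr(\Xi>t)\le C9^p\exp(-ctA^2p)$ for $t\ge1$. Hence, for $A=A(\alpha)$ large,
$$
\Pr(\Xi>t)\le(\alpha/4)e^{-2pt},\qquad t\ge1. \tag{4}
$$
Let $\mathcal E=\{\Xi\le1\}$.

For $\Omega\succ0$, define
$$
B_\Omega=(I-\Sigma^{-1/2}\Omega\Sigma^{-1/2})/\kappa,\qquad R_\Omega=(I+\mathrm iB_\Omega)^{-1}.
$$
Each eigenvalue $\lambda$ of $\Omega^{-1}\Sigma$ corresponds to the eigenvalue $b=\tan\{\theta(\lambda)/2\}$ of $B_\Omega$. Thus $\|R_\Omega\|\le1$ and $v(\Sigma,\Psi)=1+\|R_\Psi-I\|_F^2$.

Finally, let $u(\lambda)=8\phi(\lambda)/\kappa^2$ and $s=\log\lambda$. For $|s|\le2\kappa$ we have $u=4\tan^2(\theta/2)\{1+O(\kappa)\}$. For $|s|>2\kappa$ we have $u>\pi^2$ and $|\theta|>2$. Therefore
$$
\theta^2\le(1+C\epsilon)u\ \text{ always},\qquad u\le(1+C\epsilon)\theta^2\ \text{ if }|\theta|\le\epsilon. \tag{5}
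$$
Also $0<d\theta/ds=2(\kappa^{-1}-b)/(1+b^2)\le3/\kappa$ and $|d\log u/ds|\le C(1+|s|^{-1})$. In particular, $|\theta|\ge\epsilon$ forces $|s|\ge\epsilon\kappa/3$. So whenever $|\log\lambda-\log\lambda'|\le3\eta=3\epsilon^2\kappa$,
$$
|\theta-\theta'|\le9\epsilon^2,\qquad u\le(1+C\epsilon)u'\ \text{ if }|\theta|\ge\epsilon. \tag{6}
$$

### A.1 Proof of Theorem 1

**Part (i) Sufficiency.** In Theorem 2, choose $\epsilon$ with $(1+C\epsilon)\rho<1$. Reject when $\mathcal C$ contains no matrix satisfying $H_0$. Suppose the true $\Sigma$ lies in $\mathcal C$. Under $H_0$ the test accepts. Under $H_A$ with $N\ge C_*N_a$, acceptance would contradict part (ii) or (iii) of Theorem 2.

**Part (ii) Necessity.** Take $\mu=0$ and set
$$
\gamma=(1-2\alpha)/6,\qquad k'=\lfloor k/10\rfloor,\qquad r=k-k',\qquad p'=p-r .
$$
Then $p'\ge\max(2,p/2)$ and $k'\le p'/10$. It suffices to find priors $\pi_0,\pi_1$ on $p'\times p'$ covariance matrices such that the two laws of the data are within $\gamma$ in total variation and
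$$
\pi_0(F_{k'}\le\rho\delta)\ge1-2\gamma,\qquad \pi_1(F_{k'}>\delta)\ge1-\gamma. \tag{7}
$$
Indeed, map $\Sigma$ to $M_x\operatorname{diag}(I_r,\Sigma)M_x^\top$, with $M_x$ from Lemma 6(a). This preserves the total variation distance. For large $x$, the image priors give mass at least $1-2\gamma$ to $H_0$ and $H_A$, respectively. The rejection probabilities of a reliable test would then differ by at least $1-2\alpha-4\gamma=2\gamma$, which is impossible.

We need one computation. Let $q$ be uniform on the unit sphere of $\mathbb R^d$. For $|x|<1$, let $\mathcal L_x$ be the density of the mixture of $\mathcal N(0,I+xqq^\top)^{\otimes N}$ with respect to $\mathcal N(0,I)^{\otimes N}$. Gaussian integration gives
$$
\mathrm E_0\mathcal L_x\mathcal L_{x'}=\mathrm E(1-xx'\beta)^{-N/2}=\sum_{i\ge0}\frac{(N/2)_i(1/2)_i}{i!\,(d/2)_i}(xx')^i, \tag{8}
$$
where $\beta\sim\mathrm{Beta}\{1/2,(d-1)/2\}$ and $(\cdot)_i$ is the rising factorial.

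*Case (ii.1): $N\le c_1p'$, with $c_1=c_1(\alpha)$ small.* Let $\pi_0$ be the point mass at $I$, and let $\pi_1$ be the law of $I-xqq^\top$ with $d=p'$. By (8), for all $x\in(0,1)$ the chi-square divergence is at most
$$
\frac{\Gamma(p'/2)\,\Gamma\{(p'-N-1)/2\}}{\Gamma\{(p'-1)/2\}\,\Gamma\{(p'-N)/2\}}-1\le\Big(\frac{p'-1}{p'-N-2}\Big)^{1/2}-1\le\gamma^2 .
$$

If $q$ has no zero coordinate, then $F_{k'}(I-xqq^\top)\to\infty$ as $x\uparrow1$. Otherwise, some sequence in $\mathcal M_{k'}$ would lie between fixed positive multiples of $I-xqq^\top$. A limit point $\Lambda\Lambda^\top+\Psi$ would have kernel spanned by $q$. This forces $\Psi=0$ and $p'-1\le k'$, a contradiction. So (7) holds for $x$ near one.

*Case (ii.2): $p\le N\le c_2\,p(k+1)/\{\delta\log^a(k+2)\}$, with $c_2=c_2(\alpha,\rho)$ small.* Put $m=2k'+1$ and $d=p'-m+1$. Let $L$ be the least even integer with $m2^{-L}\le\gamma$. Take $\nu_0,\nu_1,h$ from Lemma 5, using version (a) if $\rho=0$ and version (b) otherwise. Its parameter $\xi$ is chosen below. Let $\pi_i$ be the law of
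$$
\Sigma=I+\tau Q\operatorname{diag}(x_1,\dots,x_m)Q^\top ,
$$
where $Q$ is a uniform orthonormal $m$-frame, the $x_l$ are independent with law $\nu_i$, and $\tau^2\le d/(4N)$.

Change the laws of the $x_l$ from $\nu_0$ to $\nu_1$ one at a time. At each step, condition on the other $m-1$ strengths and directions. The data along those directions carry no information, and what remains is the model in (8). Since $N\ge d$, the $i$th coefficient in (8) is at most $(N/d)^i$. Hence
$$
\mathrm E_0\Big\{\int\mathcal L_{\tau x}\,(\nu_0-\nu_1)(dx)\Big\}^2\le4\sum_{i>L}4^{-i}.
$$
Each step therefore costs at most $2^{-L}$ in total variation, and the total is at most $\gamma$.

Split the rows of $Q$ into blocks $Q_1,Q_2$ of sizes $\lfloor p'/2\rfloor$ and $\lceil p'/2\rceil$. Write $Q=H(H^\top H)^{-1/2}$ with $H$ standard Gaussian, so that $s_{\min}(Q_i)\ge s_{\min}(H_i)/\|H\|$. With probability at least $1-\gamma$, both ratios exceed a positive constant depending only on $\gamma$. For large $p'$ this holds because $m\le0.3p'$, and the singular values of a $b\times m$ Gaussian matrix lie in $\sqrt b\pm(\sqrt m+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). In the finitely many other cases, it holds because both blocks have rank $m$ almost surely.

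The off-diagonal block of $\Sigma$ is $\tau Q_1\operatorname{diag}(x)Q_2^\top$. Lemma 6(b) now gives
$$
\pi_1\{F_{k'}\ge c_3(k'+1)\tau^2h^2\}\ge1-\gamma,\qquad c_3=c_3(\gamma).
$$
Define $\tau$ by $c_3(k'+1)\tau^2h^2=2\delta$.

Under $\pi_0$, Markov's inequality shows that at most $k'$ strengths are nonzero with probability at least $1-2\xi$. On this event, (1) with $\Psi=I$ gives $F_{k'}\le\tau^2\sum_l(x_l)_-^2$. This bound is zero in version (a), and has mean at most $4\xi\delta/c_3$ in version (b). Thus (7) holds for small $\xi=\xi(\alpha,\rho)$. Since $h^2\asymp\log^{-a}(k+2)$, the condition $\tau^2\le d/(4N)$ holds for small $c_2$.

Finally, impossibility at one sample size implies impossibility at every smaller one. If the range in Case (ii.2) is empty, then $N_a\asymp p$ and Case (ii.1) suffices. Otherwise Case (ii.2) suffices. ∎

### A.2 Proof of Theorem 2

**Part (i) Coverage.** For complex matrices with $\|R\|\le1$ and $\|Z\|\le1/2$, let
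$$
g_j(R,Z)=\operatorname{tr}\Big(\big[2\{I+(\kappa+\mathrm i)RZ\}^{-1}R(I+\kappa Z)-I\big]^j\Big).
$$
Since $\zeta(\Psi^{-1}H)=2\kappa\{\kappa H+\mathrm i(H-\Psi)\}^{-1}H-I$, conjugation by $\Sigma^{1/2}$ gives, on $\mathcal E$,
$$
m_j(\tilde S,\Psi)=g_j(R_\Psi,\tilde W/\kappa),\qquad m_j(\Sigma,\Psi)=g_j(R_\Psi,0).
$$
The inverse in $g_j$ has norm at most $4$ and is $C$-Lipschitz in $R$ for the Frobenius norm. By the product rule,
$$
|g_j|\le pC^j,\qquad \|\nabla_Zg_j\|\le C^j,\qquad \|\nabla_Zg_j(R,Z)-\nabla_Zg_j(R',Z)\|_F\le C^j\|R-R'\|_F .
$$
Lemma 3 therefore applies to $C^{-j}g_j$. By (4) and Markov's inequality, (3) fails at the true $\Sigma$ with probability at most $\alpha/4+\sum_{j\ge1}(C/A)^j$. This is at most $\alpha$ for large $A$.

**Preparation for parts (ii) and (iii).** These parts are deterministic. Fix $\Sigma,\Sigma'\in\mathcal C$ and $\Psi$. Write $\theta_l=\theta(\lambda_l)$, $u_l=u(\lambda_l)$ and $v=v(\Sigma,\Psi)$, and use primes for the same quantities computed from $\Sigma'$. The first condition in (3) gives $|\log\lambda_l-\log\lambda_l'|\le3\eta$, so (6) applies to every $l$.

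Let $L=\lceil\epsilon^{-3}\rceil+\lfloor c_\alpha\log(k+2)\rfloor$, with $c_\alpha>0$ small depending on $A$. Let $P$ be a real trigonometric polynomial of degree at most $4L$ with $\|P\|_\infty\le C^L$. Its Fourier coefficients are bounded by $C^L$, so the second condition in (3) gives
$$
\Big|\sum_l\{P(\theta_l)-P(\theta_l')\}\Big|\le8LC^LA^{4L}(v^{3/4}+v'^{3/4})\le K(k+1)^{1/8}(v+v')^{3/4}. \tag{9}
$$

**Part (ii) Exact fit.** Take $P$ and $\omega=CL^{-4}$ from Lemma 4(a). Choose $\Psi$ with $F_k(\Sigma',\Psi)$ so small that
$$
|\theta'_l|\le\epsilon/2\ \text{ for }l\notin\mathcal A',\qquad \sum_lP(\theta_l')\le k+1 .
$$
Then (6) gives $\theta_p\ge-\epsilon$ and $\theta_{k+1}\le\epsilon$.

Let $e=\{\sum_lP(\theta_l)-k\}_+$. Since $\theta^2\le CP(\theta)$ on $[-1,\pi]$, we have $v+v'\le C(k+1+e)$. By (9),
$$e\le1+K(k+1)^{1/8}(k+1+e)^{3/4},$$
and hence $e\le K(k+1)^{7/8}$.

Put $t=(\theta_{k+1})_+$. For $l\notin\mathcal A$, Lemma 4(a) gives $P(\theta_l)\ge\theta_l^2/(t^2+\omega)$. If $t>0$, then $|\mathcal A|=k$ and $P(\theta_l)\ge t^2/(t^2+\omega)$ for $l\in\mathcal A$. In either case,
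$$
(k+e)(t^2+\omega)\ge kt^2+\sum_{l\notin\mathcal A}\theta_l^2 .
$$
Thus $\sum_{l\notin\mathcal A}\theta_l^2\le k\omega+Ce\le K(k+1)L^{-4}$. All these angles lie in $[-\epsilon,\epsilon]$. So (1) and (5) give $F_k(\Sigma)\le K\kappa^2(k+1)L^{-4}$, as claimed.

**Part (iii) Close fit.** Let $\Psi$ be arbitrary, and put $U=\sum_{l\notin\mathcal A}u_l$ and $U'=\sum_{l\notin\mathcal A'}u_l'$. Let $t_0=(\epsilon^2L)^{-1}$, and let $t$ be the point of $[t_0,\epsilon]$ nearest to $\theta_{k+1}$. Take $f$ and $P$ from Lemma 4(b).

Bound $|P-f|$ by $C\epsilon^{-1}L^{-2}$ at the angles indexed by $\mathcal A$ and $\mathcal A'$, and by $C\epsilon\theta^2$ at the others. By (5), $v\le1+k+U$ and $v'\le1+k+U'$. Then (9) and Young's inequality give
$$
\sum_l\{f(\theta_l)-f(\theta'_l)\}\le C\epsilon(U+U')+K(k+1)L^{-2}. \tag{10}
$$

We next bound the left side from below. Let $\mathcal B=\{l\notin\mathcal A:|\theta_l|>\epsilon\}$.

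- If $\theta_{k+1}\ge t_0$, then $\sum_{\mathcal A}f(\theta_l)=kf(t)$. Otherwise $f(t)\le t_0^2$. Since $\sum_{\mathcal A'}f(\theta'_l)\le kf(t)$, we always have $\sum_{\mathcal A}f(\theta_l)-\sum_{\mathcal A'}f(\theta'_l)\ge-kt_0^2$.
- If $l\in\mathcal B$, then $\theta_l'$ has the sign of $\theta_l$, so $l\notin\mathcal A'$. By (5) and (6), $u_l-u_l'\le C\epsilon u_l'$ and $|f(\theta_l)-f(\theta_l')|\le C\epsilon^2|\theta_l|\le C\epsilon u_l$.
- If $l\notin\mathcal A\cup\mathcal B$, then $\theta_l\in[-\epsilon,t]$, so $f(\theta_l)\ge(1-C\epsilon)u_l$.
- If $l\notin\mathcal A'\cup\mathcal B$, then $f(\theta_l')\le(1+C\epsilon)u'_l$.

Adding these bounds gives
$$
\sum_l\{f(\theta_l)-f(\theta'_l)\}\ge U-U'-C\epsilon(U+U')-kt_0^2 .
$$
Together with (10), this yields $U\le(1+C\epsilon)U'+K(k+1)L^{-2}$. Multiply by $\kappa^2/8$ and take the infimum over $\Psi$. ∎

### A.3 Proof of Theorem 3

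**Part (i) Sufficiency.** For $\Omega=\Lambda\Lambda^\top+\Psi$ with $\Psi\succ0$, let $E_\Omega=\Sigma^{1/2}\Omega^{-1}\Sigma^{1/2}-I$. Then
$$
D(S,\Omega)=D(S,\Sigma)+D(\Sigma,\Omega)+\operatorname{tr}(E_\Omega W). \tag{11}
$$
The matrices $E_\Omega$ and $-\operatorname{Im}R_\Omega$ share eigenvectors, with eigenvalues $\lambda-1$ and $b/(1+b^2)$. Considering $|\lambda-1|\le\kappa$ and $|\lambda-1|>\kappa$ separately gives
$$|\lambda-1-\kappa b/(1+b^2)|\le C\phi(\lambda)/\kappa.$$
Also, $R_\Omega-R_\Psi$ has rank at most $k$ and norm at most $2$. On $\mathcal E$, therefore,
$$
|\operatorname{tr}(E_\Omega W)|\le C\epsilon^2D(\Sigma,\Omega)+2k\kappa\eta+\kappa^2|\operatorname{tr}\{(R_\Psi-I)W/\kappa\}|.
$$
The same rank bound and (5) give $v(\Sigma,\Psi)\le1+8k+CD(\Sigma,\Omega)/\kappa^2$.

Apply Lemma 3 to $g(R,Z)=\operatorname{tr}\{(R-I)Z\}$, followed by the inequalities of Markov and Young. With probability at least $1-\alpha/2$, for all $\Omega$ at once,
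$$
|\operatorname{tr}(E_\Omega W)|\le C\epsilon D(\Sigma,\Omega)+Kp(k+1)/n .
$$
Taking infima in (11) gives
$$
|F_k(S)-D(S,\Sigma)-F_k(\Sigma)|\le C\epsilon F_k(\Sigma)+Kp(k+1)/n .
$$
The law of $D(S,\Sigma)$ does not depend on $\Sigma$. Its variance is at most $Cp^2/n^2$, by Lemma 7 with $j=p-1$. For $\epsilon$ small depending on $\rho$, and $C_*$ large, the critical value $t=n\{\mathrm ED(S,\Sigma)+(1+\rho)\delta/2\}$ gives a reliable test.

**Part (ii) Necessity.** It suffices to treat $\rho=0$. Theorem 1(ii) covers $k$ below any fixed bound. We may therefore assume that $k$ is large and $p<N\le c_2pk/\delta$. We choose $c_1$ small, then $c_2$ small and the lower bound on $k$ large, all depending only on $\alpha$. Put
$$
k'=\lfloor c_1k\rfloor,\quad r=k-k',\quad p'=p-r,\quad n'=n-r,\quad y=p'/n'\in(0,1].
$$

Let $\Sigma_1$ be the $p'\times p'$ correlation matrix in which $2k'+1$ disjoint pairs have correlation $\tau=\{64\delta/(k'+1)\}^{1/2}$ and all other correlations vanish. For small $c_2$ we have $\tau\le\sqrt y/40$. Lemma 6(b) gives $F_{k'}(\Sigma_1)\ge2\delta$. Let $n'S_0$ be Wishart $W_{p'}(n',I)$, and put $S_1=\Sigma_1^{1/2}S_0\Sigma_1^{1/2}$. Let $S_0^\circ$ be the Schur complement of the leading $k'\times k'$ block of $S_0$.

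Taking the Schur complement of a block of size $r$ in a Wishart matrix gives a Wishart matrix with $r$ fewer degrees of freedom (Muirhead, 1982, Theorem 3.2.10). Also, $F_k$ is scale invariant. Lemma 6(a) thus gives two limits in distribution as $x\to\infty$.

- Under the null matrices $M_xM_x^\top$, formed with $k$ in place of $r$, we have $T_k/n\to F_0(S_0^\circ)$.
- Under the matrices $M_x\operatorname{diag}(I_r,\Sigma_1)M_x^\top$, which eventually satisfy $H_A$, we have $T_k/n\to F_{k'}(S_1)$.

A reliable critical value $t$ would satisfy $\Pr\{F_0(S_0^\circ)>t/n\}\le\alpha$ and $\Pr\{F_{k'}(S_1)<t/n\}\le\alpha$. It is therefore enough to show that $F_{k'}(S_1)<F_0(S_0^\circ)$ with probability greater than $2\alpha$. Our choices make the probability of each of the next three bounds as close to one as we wish.

First, apply Lemma 7 with $j=k'$. The chi-square term has at most $k'p'$ degrees of freedom. The other term is nonnegative with mean at most $Ck'y(c_1+1/k')$. Hence
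$$
D(S_0,I)\le F_0(S_0^\circ)+1.2\,k'y .
$$

Second,
$$
D(S_1,I)-D(S_0,I)=D(\Sigma_1,I)+\operatorname{tr}\{(\Sigma_1-I)(S_0-I)\}. \tag{12}
$$
The first term on the right is at most $6k'\tau^2$. The second is centered, with variance $2\|\Sigma_1-I\|_F^2/n'\le k'y^2/p'$. So (12) is at most $0.05\,k'y$.

Third, consider the empirical law of $(\lambda-1-y)/\sqrt y$ over the eigenvalues $\lambda$ of $S_0$. If $p'\to\infty$ and $y\to y_0\in[0,1]$, it converges in probability to the law with density
$$
\frac{\sqrt{4-x^2}}{2\pi(1+y_0+x\sqrt{y_0})}\ge\frac{\sqrt{4-x^2}}{8\pi},\qquad |x|<2 .
$$
This is the Marchenko–Pastur law for $y_0>0$, and the theorem of Bai and Yin (1988) for $y_0=0$. Recall that $k'\le c_1p'$. By a subsequence argument, $\lambda_{k'}(S_0)\ge1+y+1.9\sqrt y$ with probability tending to one, uniformly in $n'\ge p'$. Then
$$\lambda_{k'}(S_1)\ge(1-\tau)\lambda_{k'}(S_0)\ge(1+0.9\sqrt y)^2.$$
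Since $\phi\{(1+z)^2\}\ge(3-2\log2)z^2$ for $0\le z\le1$, formula (1) with $\Psi=I$ gives
$$F_{k'}(S_1)\le D(S_1,I)-1.3\,k'y.$$

The three bounds together give $F_{k'}(S_1)\le F_0(S_0^\circ)-0.05\,k'y$.

**Part (iii) A fixed number of factors.** Use the notation of part (ii) with $k'=k$, so that $y=p/n\to0$. Fix $\Delta'>\Delta$. Now let $\Sigma_1$ have $\lfloor p/2\rfloor$ disjoint pairs with correlation $\tau=(2\Delta'/n)^{1/2}$. Then $D(\Sigma_1,I)\sim\Delta'y\to0$. Any $\Omega\in\mathcal M_k$ that fits at least as well as $I$ satisfies
$$
D(\Sigma_1,\Omega)=\{1/2+o(1)\}\|\Omega-\Sigma_1\|_F^2\ge\{1+o(1)\}(\lfloor p/2\rfloor-k)\tau^2,
$$
because its off-diagonal blocks have rank at most $k$. Hence $F_k(\Sigma_1)\ge\delta$ eventually.

Take $\Psi=\operatorname{diag}(S_1)$. Lemma 7, identity (12) and Chebyshev's inequality give
$$
\begin{aligned}
D(S_0,I)-F_0(S_0^\circ)&=\{k+1+o_P(1)\}y,\\
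D(S_1,I)-D(S_0,I)&=\{\Delta'+o_P(1)\}y,\\
D(S_1,I)-D(S_1,\Psi)&=\textstyle\sum_l\phi(\Psi_{ll})=\{1+o_P(1)\}y .
\end{aligned}
$$
The last line uses independence across pairs.

We have $\|\Psi-I\|+\tau=O_P\{(\log p/n)^{1/2}\}=o_P(\sqrt y)$. By the semicircle law, the top $k$ eigenvalues of $\Psi^{-1}S_1$ are therefore at least $1+\{2-o_P(1)\}\sqrt y$. By (1), $F_k(S_1)\le D(S_1,\Psi)-\{2k-o_P(1)\}y$. Thus
$$
F_k(S_1)\le F_0(S_0^\circ)+\{\Delta'-k+o_P(1)\}y .
$$

The variable $F_0(S_0^\circ)$ is minus the log determinant of a null sample correlation matrix. For suitable constants $a_n$, the ratio $\{F_0(S_0^\circ)-a_n\}/y$ is asymptotically standard normal (Jiang and Qi, 2015; see also He et al., 2021, Appendix A.1). As in part (ii), level $\alpha$ forces $\Pr\{F_0(S_0^\circ)>t/n\}\le\alpha$, so $t/n\ge a_n+\{z_\alpha-o(1)\}y$. The power at $\Sigma_1$ is then at most $\Phi(\Delta'-k-z_\alpha)+o(1)$. Let $\Delta'\downarrow\Delta$. ∎

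### A.4 Lemmas

Weights with vanishing power sums are known in approximation theory (Danchenko, 2008), and the location of the roots $z_i$ goes back to Szegő. We prove what we need.

**Lemma 1.** *We have $\sum_iw_i=1$ and $|w_i|\le4/n$. For every polynomial $P$ of degree at most $n$ in the matrix entries, $\mathrm EP(\tilde S)=P(\Sigma)$.*

*Proof.* Taking logarithms in $\prod_i(1-w_iz)=e^{-z}+O(z^{n+1})$ gives $\sum_iw_i=1$ and $\sum_iw_i^m=0$ for $2\le m\le n$. A joint cumulant of order $m$ of the entries of $\tilde S$ equals $\sum_iw_i^m$ times the corresponding cumulant of $Y_1Y_1^\top$. So up to order $n$, the matrix $\tilde S$ has the cumulants, and hence the moments, of the constant $\Sigma$.

For $|z|\le n/4$,
$$\sum_{m>n}|z|^m/m!\le(e/4)^n/3<e^{-n/4}\le|e^{-z}|.$$
Thus no $z_i$ lies in this disc. ∎

**Lemma 2.** *For $r\ge1$ and $0<t\le1$, the set $\{R_\Psi:\Psi\succ0\text{ diagonal},\ \|R_\Psi-I\|_F\le r\}$ can be covered by $(Cr/t)^{Cp}$ sets of Frobenius diameter $Ct$.*

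*Proof. Case 1: $r^4\ge p$.* The real and imaginary parts of the entries of $R_\Psi$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $2p$ in the diagonal entries $\psi_1,\dots,\psi_p$, with positive denominator $|\det(I+\mathrm iB_\Psi)|^2$. Comparing them with a grid of mesh $t/p$ gives $m\le Cp^3/t$ polynomials.

A family of $m\ge p$ real polynomials of degree at most $d$ in $p\ge2$ variables has at most $(50dm/p)^p$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Here each pattern determines $R_\Psi$ to within $2t$. The number of patterns is at most $(Cp^3/t)^p\le(Cr/t)^{12p}$.

*Case 2: $r^4<p$.* For $\Psi$ in the set, at most $2r^2$ eigenvalues of $B_\Psi$ lie outside $[-1,1]$, and the squares of the others sum to at most $2r^2$. Fix one member $\Psi^0$. Let $V$ be the intersection of the spectral subspaces of $B_\Psi$ and $B_{\Psi^0}$ for $[-1,1]$. Its codimension is $d\le4r^2$.

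The numbers $\psi_l/\psi_l^0-1$ are the eigenvalues of the form $\kappa(B_{\Psi^0}-B_\Psi)$ relative to the positive form $I-\kappa B_{\Psi^0}$. When both forms are restricted to $V$, the relative eigenvalues have maximum modulus at most $C\kappa$ and Euclidean norm at most $C\kappa r$. By Cauchy interlacing, the same bounds hold for the numbers $\psi_l/\psi_l^0-1$ after the $d$ largest and $d$ smallest are deleted. So there is an index set $J$ with $|J|\le8r^2$ such that
$$x=\{\kappa^{-1}\log(\psi_l/\psi_l^0)\}_{l\notin J}$$
has Euclidean norm at most $Cr$.

Group the matrices $\Psi$ by $J$ and by the cell containing $x$, in a partition of this ball into cells of diameter $t$. There are at most $(Cr/t)^p$ groups. Within a group fix $\Psi^1$, and let $\Psi'$ agree with $\Psi$ on $J$ and with $\Psi^1$ elsewhere. The differential of $R_\Psi$ is
$$
dR_\Psi=(\mathrm i/\kappa)\,H\operatorname{diag}(d\log\psi)H^\top,\qquad H=R_\Psi\Sigma^{-1/2}\Psi^{1/2}.
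$$
For every diagonal $\Psi\succ0$, we have $\|H\|^2=\max_l(1-\kappa b_l)/(1+b_l^2)\le2$. Hence $\|R_\Psi-R_{\Psi'}\|_F\le2t$. Moreover,
$$
R_{\Psi'}-R_{\Psi^1}=(\mathrm i/\kappa)R_{\Psi^1}\Sigma^{-1/2}(\Psi'-\Psi^1)\Sigma^{-1/2}R_{\Psi'}
$$
is complex symmetric, with column space in a fixed subspace of dimension $|J|$. It therefore lies in a fixed real vector space of dimension at most $2|J|^2\le128p$. Its Frobenius norm is at most $2r+2$. Covering this ball at scale $t$ completes the proof. ∎

**Lemma 3.** *Let $g(R,Z)$ be defined for $\|R\|\le1$ and $\|Z\|\le1/2$, be holomorphic in $Z$, and satisfy $|g|\le p$. In Frobenius norm, suppose $g(I,\cdot)$ is $\sqrt p$-Lipschitz and $g(R,\cdot)-g(R',\cdot)$ is $\|R-R'\|_F$-Lipschitz. Then, for $Z=\tilde W/\kappa$,*
$$
\mathrm E\Big\{1_{\mathcal E}\sup_\Psi\frac{|g(R_\Psi,Z)-g(R_\Psi,0)|}{v(\Sigma,\Psi)^{3/4}}\Big\}\le C .
$$
*If $g$ is linear in $Z$, the same holds for $Z=W/\kappa$.*

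*Proof.* Let $\Pi_s$ be the Frobenius projection onto the convex set $\{\|\cdot\|\le s\}$, which is a contraction. Regard $Z$ as a function of $G$, and put $Z^*=\Pi_{1/4}\{Z(\Pi_{2\sqrt n}G)\}$. Then $Z^*=Z$ on $\mathcal E$. As a function of $G$, it is Lipschitz with constant $16/(\kappa\sqrt n)\le16/\sqrt p$.

Let $X_R=g(R,Z^*)-\mathrm Eg(R,Z^*)$. By Gaussian concentration, $\mathrm E|X_I|\le C$, and $X_R-X_{R'}$ is sub-Gaussian with scale $C\|R-R'\|_F/\sqrt p$. Dudley's entropy inequality (Vershynin, 2018, Section 8.1) and Lemma 2 give, for $r\ge1$,
$$
\mathrm E\sup_{\|R_\Psi-I\|_F\le r}|X_{R_\Psi}|\le C+\frac C{\sqrt p}\int_0^r\Big\{p\log\frac{Cr}{\min(t,1)}\Big\}^{1/2}dt\le Cr\sqrt{\log(2r)} .
$$
Dividing by $r^{3/2}$ and summing over $r=1,2,4,\dots$ shows that $\mathrm E\sup_\Psi|X_{R_\Psi}|/v(\Sigma,\Psi)^{3/4}\le C$.

It remains to show that $|\mathrm Eg(R,Z^*)-g(R,0)|\le C$. By Cauchy's estimate, the homogeneous Taylor term of degree $d$ of $g(R,\cdot)$ is bounded by $p(2\|Z\|)^d$. Let $P$ be the Taylor polynomial of degree $p$. Then $|g(R,Z^*)-P(Z^*)|\le p2^{-p}$. Also $\mathrm EP(Z)=g(R,0)$, by Lemma 1 or by linearity. Finally, $2\|Z\|\le\Xi$, so (4) gives
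$$
\mathrm E|P(Z)-P(Z^*)|\le2p(p+1)\,\mathrm E(\Xi^p1_{\Xi>1})\le Cp^2e^{-2p}.\qquad∎
$$

**Lemma 4.** *Let $L\ge2$ be an integer.*

*(a) There is a trigonometric polynomial $P$ of degree at most $4L$ with $\|P\|_\infty\le C^L$, $P(0)=0$ and $P\le1$ on $[0,\pi]$, such that, with $\omega=CL^{-4}$,*
$$P(\theta)\ge\theta^2/(\theta_+^2+\omega)\quad\text{on }[-1,\pi].$$

*(b) Let $(\epsilon^2L)^{-1}\le t\le\epsilon\le1/2$. There is a $C^1$ function $f$ on $[-\pi,\pi]$ with $0\le f\le\theta^2$ and $|f'|\le C|\theta|$. It is nondecreasing on $[0,t]$, constant on $[t,\pi]$, and at least $(1-\epsilon)^2\theta^2$ on $[-1,t]$. There is also a trigonometric polynomial $P$ of degree at most $2L$ with $\|P\|_\infty\le C$ and*
$$|P-f|\le C\min(\epsilon^{-1}L^{-2},\epsilon\theta^2).$$

*Proof.* (a) Define the polynomial $V$ of degree $L-1$ by $V(\sin^2\vartheta)=\sin^2(L\vartheta)/(L\sin\vartheta)^2$. Write $y=L^2x/\pi^2$. Consider the identity
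$$L^2\csc^2(L\vartheta)=\sum_{i=0}^{L-1}\csc^2(\vartheta-i\pi/L).$$
For $0<\vartheta\le\pi/2$, some term with $i\ge1$ is at least $L^2/\pi^2$. Hence $0\le V(x)\le(1+y)^{-1}$ on $[0,1]$. We have $V(0)=1$, and all roots of $V$ lie in $(0,1]$, the smallest being $\sin^2(\pi/L)$. Hence $V(x)\ge1+|y|$ for $x\le0$. Since $(2+y)^2(y^2+2)\ge(1+y)^4$ for $y\ge0$, it follows that
$$
\{1-V(x)^2\}^2\ge y^2/(y_+^2+2),\qquad x\le1 .
$$
Let $P(\theta)$ be the left side at $x=(1+\sin\theta-\cos\theta)/3$. This $x$ lies in $[0,1]$ for $\theta\in[0,\pi]$, and $x/\theta\ge c$ on $[-1,\pi]$. Finally, $|x|\le1$ for all $\theta$, and $|V|\le V(-1)\le6^L$ on $[-1,1]$.

(b) Let $f=\theta^2$ on $[-1,(1-\epsilon)t]$. Let $f'$ decrease linearly to zero on $[(1-\epsilon)t,t]$, and keep $f$ constant on $[t,\pi]$. On $[-\pi,-1]$ put $f=\chi\theta^2+(1-\chi)f(t)$, where $\chi\in[0,1]$ is a fixed smooth cutoff equal to one near $-1$ and zero near $-\pi$. Then $f$ has the stated properties, and its periodic extension has $|f''|\le M=C/\epsilon$.

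Let $J$ be the Jackson kernel. It is an even, nonnegative trigonometric polynomial of degree at most $2L$, with $\int_{-\pi}^\pi J=1$ and $\int_{-\pi}^\pi x^2J(x)\,dx\le CL^{-2}$. Put $e=J*f-f$, so that $|e|\le CML^{-2}$. Because $f=\theta^2$ on $[-t/2,t/2]$, the second moment bound also gives
$$
|e'(0)|\le CM/(L^2t),\qquad |e''|\le CM/(Lt)^2\ \text{ on }[-t/4,t/4].
$$
Take $P=J*f-e(0)-e'(0)\sin(L\theta)/L$. Then $|P-f|\le CML^{-2}$ everywhere, and this is at most $C\epsilon\theta^2$ for $|\theta|\ge t/4$. The function $P-f$ and its derivative vanish at zero. On $[-t/4,t/4]$, its second derivative is bounded by $CM/(Lt)\le C\epsilon$. ∎

**Lemma 5.** *For each $\xi\in(0,1)$ there is $c_\xi>0$ with the following property. For every even $L\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $L$ moments, $\nu_0(x\ne0)\le\xi$ and $\nu_1(|x|\ge h)=1$. They can be chosen in either of two versions:*

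*(a) $h=c_\xi L^{-2}$ and $\nu_0$ is supported on $[0,1]$;*

*(b) $h=c_\xi L^{-1}$ and $\int x_-^2\,d\nu_0\le\xi h^2$.*

*Proof.* We construct a signed measure $\sigma$ with unit mass at zero that annihilates polynomials of degree at most $L$. Then $\nu_0$ and $\nu_1$ are its positive and negative parts, divided by their common mass, which is at least one. Let $\mathcal T_L$ be the Chebyshev polynomial of degree $L$.

(a) Let $x_0,\dots,x_L$ be the extremal points of $\mathcal T_L$, mapped affinely onto $[h,1]$. Lagrange interpolation gives $P(0)=\sum_ia_iP(x_i)$ whenever $\deg P\le L$. The $a_i$ sum to one and alternate in sign. Hence
$$\sum_i|a_i|=\mathcal T_L\{(1+h)/(1-h)\}\le1+CL^2h.$$
Let $\sigma$ have mass $1$ at zero and mass $-a_i$ at $x_i$. Its positive mass away from zero is at most $Cc_\xi$.

(b) Let $h=1/(b^2L)$ with $b\ge2$, and put
$$V(x)=x(x^2-h^2)(x-bh)\,\mathcal T_L(x).$$
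Give each root $x$ of $V$ the mass $V'(0)/V'(x)$. This measure is a multiple of a divided difference, so it annihilates polynomials of degree at most $L+2$.

On $[-bh,bh]$ we have $\mathcal T_L(x)/\mathcal T_L(0)=\cos(L\arcsin x)\ge1/2$. So the masses at $\pm h$ are negative, and the mass at $bh$ lies in $(0,2/(b^2-1)]$. The roots of $\mathcal T_L$ are $\pm x_i$, with $x_i\ge(2i-1)/L$ and $|\mathcal T_L'(x_i)|\ge L$. Their masses have modulus at most $Cbh^3/(Lx_i^4)$. In total they contribute at most $Cb^{-5}$ to $\int d|\sigma|$, and at most $Ch^2/b$ to $\int x^2\,d|\sigma|$. Take $b$ large. ∎

**Lemma 6.** *(a) Let $r\le k\le p/2$. Define $M_x$ by*
$$M_xz=(xz_1,\dots,xz_r,\ z_{r+1}+xz_1,\dots,z_{2r}+xz_r,\ z_{2r+1},\dots,z_p)^\top.$$
*For $H\succ0$, let $H^\circ$ be the Schur complement of its leading $r\times r$ block. Then $F_k(M_xHM_x^\top)\le F_{k-r}(H^\circ)$ for $x>0$, with equality in the limit $x\to\infty$.*

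*(b) Suppose $\|\Sigma\|\le2$, and some submatrix of $\Sigma$ with disjoint row and column indices has $2k+1$ singular values at least $s$, where $s\le1$. Then $F_k(\Sigma)\ge(k+1)s^2/32$.*

*Proof.* (a) The chain rule for Kullback–Leibler divergence gives $D(H,\Omega)\ge D(H^\circ,\Omega^\circ)$, with equality when $H$ and $\Omega$ share their first $r$ columns. Note that $(M_xHM_x^\top)^\circ=H^\circ$. Any positive definite $\Omega$ with $\Omega^\circ\in\mathcal M_{k-r}$ lies in $\mathcal M_k$. These facts give the inequality.

For the limit, take asymptotically optimal $\Omega_x=\Lambda_x\Lambda_x^\top+\Psi_x$. The matrices $M_x^{-1}\Omega_xM_x^{-\top}$ have bounded discrepancy from $H$, so they stay in a compact set of positive definite matrices. The matrix $M_x^{-1}\Psi_xM_x^{-\top}$ has diagonal entries $\psi_l/x^2$ and $\psi_l+\psi_{r+l}$ for $l\le r$, and $\psi_l$ for $l>2r$. Its only other nonzero entries are $-\psi_l/x$ for $l\le r$. So all $\psi_l$ are bounded, and each limit point has the form $\Omega=\Lambda\Lambda^\top+\Psi$, with $\Psi$ diagonal and zero in its first $r$ entries. The first $r$ rows of $\Lambda$ then have rank $r$, so $\Omega^\circ\in\mathcal M_{k-r}$. Hence $D(H,\Omega)\ge F_{k-r}(H^\circ)$.

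(b) For $\Omega\in\mathcal M_k$, the corresponding submatrix has rank at most $k$. So $\Omega-\Sigma$ has $k+1$ singular values at least $s$. Hence $\Sigma^{-1/2}\Omega\Sigma^{-1/2}$ has $k+1$ eigenvalues at distance at least $s/2$ from one. Now use $\phi(1/x)\ge\min\{(x-1)^2,1\}/8$. ∎

**Lemma 7.** *Let $nS\sim W_p(n,I)$ with $n\ge p$, and let $j\le\min(p-1,n/2)$. Let $S^\circ$ be the Schur complement of the leading $j\times j$ block, and put $j_l=\min(l-1,j)$. Then*
$$
D(S,I)-F_0(S^\circ)=n^{-1}\chi^2_{j_1+\dots+j_p}+\sum_{l=1}^p\phi(s_l),\qquad ns_l\sim\chi^2_{n-j_l},
$$
*where all terms are independent. Moreover,*
$$
\mathrm E\phi(s_l)=\phi(1-j_l/n)+(n-j_l)^{-1}+O(n^{-2}),\qquad \operatorname{var}\phi(s_l)\le C(j^2n^{-3}+n^{-2}).
$$

*Proof.* Let $s_l$ be the residual variance, computed from $S$, of variable $l$ given the first $j_l$ variables. Then $F_0(S^\circ)=\sum_l\log s_l-\log|S|$. The left side therefore equals $\sum_l(S_{ll}-s_l)+\sum_l\phi(s_l)$. The Bartlett decomposition of a Wishart matrix gives the stated laws and their independence.

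Let $\Gamma_1$ and $\Gamma_2$ be the digamma and trigamma functions, and put $m=n-j_l$. Then
$$
\mathrm E\phi(s_l)=m/n-1-\Gamma_1(m/2)+\log(n/2),\qquad \operatorname{var}\phi(s_l)=2m/n^2-4/n+\Gamma_2(m/2).
$$
The claims follow from $\Gamma_1(x)=\log x-1/(2x)+O(x^{-2})$ and $\Gamma_2(x)\le x^{-1}+x^{-2}$. ∎
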